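# THE PRICE OF AN UNKNOWN TREMBLE IN CONTINUOUS ARMED BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the trembling hand problem, an action chosen in $[-1,1]^d$ is displaced by an unobserved noise before a bounded, otherwise arbitrary, reward function is evaluated. A Gaussian displacement makes the mean reward analytic, and regret $\widetilde{\mathcal O}(\sqrt T)$ is then achievable. We determine what happens when the displacement is Gaussian only along an unknown subspace of dimension $m$ and is, for instance, uniform on a ball in the other $p=d-m\ge1$ directions. The minimax regret is

$$T^{\frac{D+1}{D+2}+o(1)},\qquad D=p+\min\Big\{1,\frac{(m-2)_+}{4}\Big\}.$$

The first two Gaussian directions are free, each of the next four costs a quarter of a dimension, and all further ones are free again. The same formula holds for Lipschitz rewards that are smooth along an unknown subspace. Our algorithm, `AR-Search`, learns its representation while optimizing, and its exploration is built on semialgebraic geometry.

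## 1 INTRODUCTION

This paper studies a learner that cannot execute its actions exactly. It selects $x_t\in\mathcal X=[-1,1]^d$, the environment applies $x_t+\zeta_t$, and only a noisy value of $f(x_t+\zeta_t)$ is revealed. The learner competes with the best intended action, that is, with the maximum of $g(x)=\mathbb E f(x+\zeta)$.

This model was proposed in *Orthogonal function representations for continuous armed bandits* (Anonymous, Appendix D) to justify smoothness assumptions, which are hard to verify in practice. There, $d=1$ and $\zeta$ is Gaussian, so Fourier features achieve regret $\widetilde{\mathcal O}(\sqrt T)$ for every bounded periodic $f$. This moves the assumption from the reward to the tremble. Since the tremble is never observed, one wants to know what survives when it is not Gaussian in some directions that cannot be identified in advance. Two approaches are available.

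1. **Isotropic smoothness.** For the usual noise laws $g$ is Lipschitz, and discretization gives regret $\widetilde{\mathcal O}(T^{(d+1)/(d+2)})$ (Kleinberg et al., 2008). One rough direction is then as expensive as $d$ of them.
2. **A fixed representation.** If the $p$ rough directions are known, one can discretize them and use polynomial features in the others, obtaining the exponent $(p+1)/(p+2)$. A wrong orientation destroys the approximation.

In this paper, we find the exact exponent for every $d$ and $p$. When $m\ge3$ it differs from both of the above, and it never exceeds that of a Lipschitz bandit in dimension $p+1$. The extra cost is specific to cumulative regret: for identifying a good arm, the unknown orientation does not change the exponent. We also show that the usual guarantee of zooming and elimination algorithms is incompatible with the optimal rate when $m\ge7$.

### 1.1 Related works

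Oliveira et al. (2019) study execution noise for rewards in an RKHS. Krishnamurthy et al. (2020) allow arbitrary rewards and a smoothed benchmark, but their learner knows the executed action. Liu et al. (2021) obtain optimal rates under isotropic Hölder smoothness with local polynomials, and Maran & Szepesvári (2026) control misspecification for a given kernel. None of these works has to find the directions of smoothness.

The closest bandit model is that of Tyagi et al. (2016). Their reward is *constant* along an unknown subspace of codimension $p$, and they reach the exponent $(p+1)/(p+2)$ under additional smoothness and nondegeneracy assumptions. Ma & Cai (2025) treat a contextual single-index model. In estimation, adapting to unknown directions does not change the exponent (Goldenshluger & Lepski, 2009). Locatelli & Carpentier (2018) show that bandits cannot adapt to an unknown *degree* of smoothness. Here the degree is known.

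The need to play bad but informative arms is known in linear bandits (Lattimore & Szepesvári, 2017; Hao et al., 2020). Our lower bound combines this idea with spherical caps, as used by Dudley (1974). Our upper bound uses three classical tools: the centre of gravity method, barycentric spanners (Awerbuch & Kleinberg, 2008), and the parametrization lemma of Yomdin (1987) and Gromov (1987).

## 2 Preliminaries

The main symbols are listed in Appendix A. At round $t$ the learner chooses $x_t\in\mathcal X$ and observes $f(x_t+\zeta_t)+\eta_t$. The function $f:\mathbb R^d\to[-1,1]$ is measurable and need not be periodic. The noises $\eta_t$ are i.i.d., centred and $\sigma$-subgaussian.

The trembles $\zeta_t$ are i.i.d. and independent of the noises. They have independent components in a subspace $V$ of dimension $m$ and in $V^\perp$, of dimension $p\ge1$. The first component is $\mathcal N(0,\tau^2I_V)$. The second has a density $\nu$ with

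$$\|\nu(\cdot+v)-\nu\|_{L^1}\le L|v|\qquad(v\in V^\perp).$$

Every log-concave density satisfies this for some $L$. We take $L\ge p/\tau$, which allows the uniform law on a ball of radius $\tau$. The learner knows $d,p,\tau,L,\sigma,T$, but not $f$, $V$ or $\nu$. We write

$$g(x)=\mathbb Ef(x+\zeta),\qquad g^*=\max_{\mathcal X}g,\qquad R_T=\mathbb E\sum_{t=1}^T\big(g^*-g(x_t)\big),$$

$$\kappa=\frac{(m-2)_+}{4},\qquad D=p+\min\{\kappa,1\}.$$

## 3 Partially smooth functions and their properties

The upper bound uses the model only through the following property.

**Definition 1** (Partial smoothness). *Fix constants $L_1,L_2,\dots$ A function $g:\mathcal X\to[-1,1]$ is $m$-partially smooth if it is $L_1$-Lipschitz and, for some $m$-dimensional subspace $V$, it is infinitely differentiable along $V$, with $|\partial_v^jg|\le L_j|v|^j$ for all $v\in V$ and $j\ge1$.*

Differentiating the density of $\zeta$ shows that our mean rewards satisfy this with $L_1=L+1/\tau$ and $L_j=\sqrt{j!}\,\tau^{-j}$ for $j\ge2$. Another example is the sum of a smooth function and a Lipschitz function of $p$ unknown linear forms.

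We call an $m$-dimensional affine subspace a *flat*. Along a flat parallel to $V$, the function $g$ is locally close to a polynomial. A narrow peak of $g$ therefore extends along a whole flat, and can be detected anywhere on it. Two facts make this useful. Their formal statements are Lemmas 6 and 9.

**Detection (informal).** *Let $P$ be a bounded nonnegative polynomial of bounded degree. There is a probability density on $\{P\le Cb\}$ whose integral over every flat meeting $\{P\le b\}$ is at least about $b^\kappa$.*

**Refinement (informal).** *Suppose we know a point where the current representation misses $g$ by $a$. Then about $a^{-2}$ pulls halve the volume spanned by the candidate directions of smoothness.*

## 4 Algorithms

`AR-Search` (adaptive representation search) narrows down the value $g^*$. Each phase has a threshold $\lambda$ and an accuracy $a$, and works with $u=\lambda-g$. It either finds an arm with $u\le4a$ or certifies that $u\ge0$ on $[-1+a,1-a]^d$. Fix an integer $r\ge3$ and set

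$$\rho=a^{2/r},\qquad\varepsilon=a\rho.$$

The constants $C_0,\theta,a_0$, the counts $k_0,n$ and the densities $W_P$ are specified in Appendix C. The run is cut off at round $T$.

**Algorithm 1** `AR-Search`

```
Require: horizon T, dimensions d and p, order r
1: I ← [-1,1], incumbent ← 0
2: while |I| > T^(-1/(D+2)) do
3:    λ ← midpoint of I,  a ← a0·|I|
4:    if Sweep returns an arm on some patch then
5:       make it the incumbent, remove the lowest quarter of I
6:    else remove the highest quarter of I
7: play the incumbent in all remaining rounds
```

### 4.1 Patches and cells

A *patch* is a product of $d$ intervals of the form $\pm[1-2^{-j},1-2^{-j-1}]$, with $0\le j\le\log_2(1/a)$. The $O(\log^d(1/a))$ patches cover $[-1+a,1-a]^d$, and their concentric doubles lie in $\mathcal X$.

We rescale each patch to $[-1,1]^d$. This replaces $V$ by another subspace and preserves the bounds of Definition 1. Within a patch, we may thus play anywhere in $[-2,2]^d$.

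Let $B(t)$ be the closed Euclidean ball of radius $t$ around the origin. We maintain a compact set $S$ of candidate directions such that

$$S_*:=(V\cap B(\rho))\cup B(\varepsilon)\ \subseteq\ S\ \subseteq\ B(\rho).\tag{1}$$

Let $\Gamma$ be a $d\times d$ matrix with columns in $S$ and maximal absolute determinant. Cramer's rule and (1) give

$$S\subseteq\Gamma[-1,1]^d,\qquad \rho^da^p\le|\det\Gamma|\le1.\tag{2}$$

Tile $\mathbb R^d$ by translates of $\rho\Gamma[-1,1]^d$. The tiles meeting the patch are the *cells*. In a cell with centre $x_c$ we use the coordinates $x=x_c+\rho\Gamma z$, and call $Z=[-4,4]^d$ the *enlarged cell*. The candidate models form the convex body $\mathcal K_0$ of polynomials of degree less than $r$ with $|P|\le C_0$ on $Z$.

### 4.2 Tests and sweeps

For $m\le6$ we use the *relative mode*, with $w(t)=\max\{t,a\}$. For $m\ge7$ we use the *absolute mode*, with $w(t)=a$.

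To *test* a polynomial $P$ at $z$, we compute an estimate $\hat u$ with $|\hat u-u(z)|\le\theta w(u(z))$. The outcome is:

- FOUND, if $\hat u\le3a$;
- otherwise MATCH, if $|\hat u-P(z)|\le4\theta w(\hat u)$;
- otherwise MISMATCH.

**Algorithm 2** `Sweep` (one patch)

```
1:  S ← B(ρ)
2:  compute Γ and the cells from S
3:  for each cell do
4:     K ← K0
5:     repeat k0 times
6:        P ← centroid of K
7:        if min_Z P < a then test P at a minimizer
8:        else test P at n independent points drawn from W_P
9:        if some outcome is FOUND then return that arm
10:       if all outcomes are MATCH then go to the next cell
11:       record one MISMATCH point z, with estimate û
12:       K ← {P' in K : (P'(z) - P(z))(û - P(z)) ≥ 0}
13:    refine S from the k0 recorded points (Lemma 9), go to line 2
14: return no arm
```

## 5 Main results

### 5.1 Regret bound

**Theorem 1.** *Let $m,p\ge1$ and $r\ge3$. For every $m$-partially smooth mean reward with subgaussian noise, and in particular for every trembling hand instance, `AR-Search` satisfies*

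$$R_T\le C\,T^{\frac{D+1}{D+2}+\frac{C_d}{r}}.$$

*Here $C_d$ depends only on $d$, and $C$ depends only on $d$, $r$, the noise level and $L_1,\dots,L_r$.*

The proof is in Appendices C.1–C.4. For $m=0$ we have $D=d$, and the Lipschitz bound applies.

### 5.2 Lower bounds

**Theorem 2.** *Let $m\ge0$ and $p\ge1$. There is $c=c(d,\tau)>0$ such that, for all large $T$, every algorithm has*

$$R_T\ge c\,T^{\frac{D+1}{D+2}}$$

*on some trembling hand instance. This holds even if $\eta_t=0$ and $\nu$ is known to be uniform on the ball of radius $\tau$.*

As $r$ is arbitrary, Theorems 1 and 2 give the minimax regret $T^{(D+1)/(D+2)+o(1)}$.

The hard instances explain the quarters. Start from a smooth reward that is maximal on a sphere, and add a ridge of height and width $h$ along a random tangent flat. An arm at distance $t\geq h$ outside the sphere costs about $t^2$, and meets the ridge with probability about $h^pt^{(m-2)/2}$. For $2<m<6$ the cheapest information lies at $t\approx\sqrt h$. For $m>6$ it lies at $t\approx1$, among arms already known to be bad.

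The analyses of zooming and phased elimination bound the number of bad pulls at all scales at once, a property close to the uniform-PAC guarantee of Dann et al. (2017). This property prevents the effective dimension from saturating.

**Theorem 3.** *Suppose that an algorithm, which may depend on $T$, satisfies*

$$\mathbb E\,\#\{t\le T:g^*-g(x_t)>\alpha\}\le T^{o(1)}\alpha^{-D'-2}$$

*uniformly over trembling hand instances and $\alpha\in(0,1]$. Then $D'\ge p+(m-2)_+/4$.*

Both lower bounds are proved in Appendix C.5.

### 5.3 Comparison with state of the art

The mean reward has in general no isotropic smoothness beyond Lipschitz continuity. At that smoothness, the bound $T^{(2+d)/4}$ of `OB-PE` (Anonymous) is vacuous for $d\ge2$. To our knowledge, the best previous guarantee for this problem is the Lipschitz one.

| | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d=6$ | $d\ge7$ |
|---|---|---|---|---|---|---|
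| `Zooming` | 3/4 | 4/5 | 5/6 | 6/7 | 7/8 | $\frac{d+1}{d+2}$ |
| `AR-Search` (ours) | 2/3 | 2/3 | 9/13 | 5/7 | 11/15 | 3/4 |
| Lower bound (ours) | 2/3 | 2/3 | 9/13 | 5/7 | 11/15 | 3/4 |

Table 1: Regret exponents with one rough direction ($p=1$).

The following two baselines, proved in Appendix C.4, locate the source of the extra cost.

**Proposition 4.** *Let $m\ge1$. If $V$ is known, regret $T^{(p+1)/(p+2)+o(1)}$ is achievable. If $V$ is unknown, $T$ pulls suffice to output an arm with expected gap $T^{-1/(p+2)+o(1)}$.*

For $m\ge6$, exploring with the second procedure and then committing gives the exponent $(p+2)/(p+3)$, which is optimal by Theorem 2.

## 6 Conclusions

We have determined the regret exponent of the trembling hand problem when the tremble is Gaussian along an unknown subspace. Not knowing the subspace costs nothing for $m\le2$, a fraction of a dimension for $m=3,4,5$, and exactly one dimension for $m\ge6$. The result is statistical. The dimension is fixed, a factor $T^{o(1)}$ separates the bounds, and we make no claim of computational efficiency.

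**Future works.** Refinement costs about $a^{-2}$, which may exceed the regret budget if the rough directions have more than one derivative. That case remains open. So does the case of a tremble that is uniform on a cube of unknown orientation.

## References

Anonymous. Orthogonal function representations for continuous armed bandits. Manuscript under review.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 74, 2008.

G. Binyamini and D. Novikov. The Yomdin–Gromov algebraic lemma revisited. *Arnold Math. J.*, 7, 2021.

Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 7, 1973.

C. Dann, T. Lattimore, and E. Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. *NeurIPS*, 2017.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10, 1974.

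A. Goldenshluger and O. Lepski. Structural adaptation via $L_p$-norm oracle inequalities. *Probab. Theory Relat. Fields*, 143, 2009.

M. Gromov. Entropy, homology and semialgebraic geometry. *Astérisque*, 145–146, 1987.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10, 1960.

B. Hao, T. Lattimore, and M. Wang. High-dimensional sparse linear bandits. *NeurIPS*, 2020.

R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.

A. Krishnamurthy, J. Langford, A. Slivkins, and C. Zhang. Contextual bandits with continuous actions: Smoothing, zooming, and adapting. *JMLR*, 21, 2020.

T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

Y. Liu, Y. Wang, and A. Singh. Smooth bandit optimization: Generalization to Hölder space. *AISTATS*, 2021.

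A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.

W. Ma and T. T. Cai. Nonparametric bandits with single-index rewards: Optimality and adaptivity. arXiv:2512.24669, 2025.

D. Maran and C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.

R. Oliveira, L. Ott, and F. Ramos. Bayesian optimisation under uncertain inputs. *AISTATS*, 2019.

H. Tyagi, S. Stich, and B. Gärtner. On two continuum armed bandit problems in high dimensions. *Theory Comput. Syst.*, 58, 2016.

Y. Yomdin. $C^k$-resolution of semialgebraic mappings. *Israel J. Math.*, 57, 1987.

## A Index of the notations

| Symbol | Meaning |
|---|---|
| $V,\ m,\ p$ | Smooth subspace, its dimension, its codimension |
| $\lambda,\ a,\ u$ | Threshold, accuracy, and $u=\lambda-g$ |
| $\rho,\ \varepsilon$ | $a^{2/r}$ and $a\rho$, so that $\rho^r=a^2\le\varepsilon$ |
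| $S,\ \Gamma,\ Z$ | Candidate directions, their spanner, enlarged cell |
| $c,\ C$ | Positive constants that may change from line to line |
| $A\lessapprox B$ | $A\le C(\rho^{-1}\log T)^{C_d}B$ |

In Appendices C.1–C.4, constants depend only on $d$, $r$, the noise level and $L_1,\dots,L_r$. We fix $C_0\ge3$ first, then a small $\theta\le1/12$, and finally a small $a_0$. All estimates may therefore assume that $a$ and $\rho\log(1/a)$ are small.

## B Formal statement of the classical results

**Remez inequality** (Brudnyi & Ganzburg, 1973). *If $K\subset\mathbb R^k$ is a convex body and $Q$ is a polynomial of degree less than $r$, then $|Q|\ge c(k,r)\max_K|Q|$ on at least half of the volume of $K$.*

**Centroid cuts** (Grünbaum, 1960). *A hyperplane through the centroid of a convex body leaves at least a fraction $1/e$ of the volume on each side.*

**Yomdin–Gromov lemma** (see Binyamini & Novikov, 2021). *A semialgebraic set $\Sigma\subset[-3,3]^d$ of dimension at most $k$ is the union of the images of at most $C$ maps $(0,1)^k\to\Sigma$ of class $\mathcal C^r$, whose derivatives of orders $1$ to $r$ are bounded by $1$. The number $C$ depends only on $d$, $r$, and the number and degrees of the polynomials defining $\Sigma$.*

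We also use the equivalence of norms on polynomials of bounded degree. In particular, a bound on a unit cube or ball controls the polynomial and its derivatives on any fixed dilate.

## C Missing proofs

### C.1 Measurements

With $C\delta^{-2}\log T$ pulls we can estimate $u(x)$ to precision $\delta$. By pulling random points, we can do the same for $\int u(x-t\Gamma z)\psi(z)\,dz$, where $t\le1$ and $\psi$ is a fixed bounded function supported in $[-1,1]^d$. Given the past, each estimate fails with probability at most $T^{-C'}$, with $C'$ as large as we wish. Until C.4 we assume that none fails.

**Lemma 5.** *Suppose that $g^*\in I$. A test costs regret at most $Ca^{-1}\log T$ in relative mode, and uses at most $Ca^{-2}\log T$ pulls in absolute mode. At the tested point:*

1. *FOUND implies $u\le4a$.*
2. *MATCH implies $P\ge a$ and $|u-P|\le12\theta w(P)$.*
3. *MISMATCH implies that $|u-P|>2\theta a$ and that $u-P$ has the sign of $\hat u-P$.*

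*Proof.* In absolute mode, use precision $\theta a$. In relative mode, start from $\delta=1$ and halve it until $\delta\le\theta\max\{\hat u-\delta,a\}$. This condition implies $\delta\le\theta w(u)$, and it holds once $\delta\le\theta w(u)/3$. The test thus uses at most $Cw(u)^{-2}\log T$ pulls. Each has gap at most $u+|I|\le Cw(u)$, which gives the cost.

Claim 1 follows from $|\hat u-u|\le\theta w(u)$. If the outcome is not FOUND, the same inequality gives $u\ge2a$, $w(u)\le u$ and $w(\hat u)/w(u)\in[3/4,5/4]$.

A MATCH then gives $|u-P|\le6\theta w(u)\le u/2$. So $P\ge u/2\ge a$ and $w(u)\le2w(P)$, proving claim 2. A MISMATCH gives $|\hat u-P|>3\theta w(u)$, proving claim 3. □

### C.2 A density that meets every flat

Integrals over a flat are taken with respect to $m$-dimensional Lebesgue measure.

**Lemma 6** (Detection). *Let $P\in\mathcal K_0$ be nonnegative on $Z$. Let $a\le b\le2C_0$, and suppose that $A=\{z\in[-2,2]^d:P(z)\le b\}$ is nonempty. There is a probability density $W_b$, supported in $Z\cap\{P\le Cb\}$, with the following property.*

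*Let $F$ be any flat through a point $z_0\in A$. Let $Q$ be any polynomial on $F$ of degree less than $r$, with $|Q|\le2C_0$ on $F\cap Z$ and $|Q(z_0)|\ge b/4$. Then*

$$\int_{F\cap\{|Q|\ge cb\}}W_b\ \ge\ c\,\rho^{2d}\,b^{\kappa}.$$

*Proof.* **Step 1: reduction to a hypersurface.** Let $\Sigma$ consist of the points $z\in[-3,3]^d$ with $P(z)\le(r+1)b$ that satisfy at least one of the following:

- some coordinate of $z$ belongs to $(rd)^{-1}\mathbb Z$;
- $P$ is nonconstant and $P(z)\in\{2b,\dots,(r+1)b\}$.

This set is semialgebraic of bounded complexity and has dimension at most $k:=d-1$. It does not depend on $F$ or $Q$.

Take a unit vector $v$ parallel to $F$ and consider the segment $z_0+tv$, $t\in[0,1]$. If $P\le(r+1)b$ on the whole segment, put $t_*=1$. Some coordinate moves with speed between $d^{-1/2}$ and $1$, so the segment meets $\Sigma$ at $r$ times that are at least $(rd)^{-1}$ apart.

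Otherwise, let $t_*$ be the first time at which $P=(r+1)b$. On $[0,t_*]$ we have $0\le P\le(r+1)b$, hence $|dP/dt|\le Cb/t_*$. The first hitting times of the $r$ levels $2b,\dots,(r+1)b$ are therefore $ct_*$-separated.

In both cases, Lagrange interpolation expresses $Q(z_0)$ as a combination, with bounded coefficients, of $r$ values of $Q$ on $F\cap\Sigma$. So $|Q(z_1)|\ge cb$ for some $z_1\in F\cap\Sigma$.

**Step 2: the density.** Apply the Yomdin–Gromov lemma to $\Sigma$. Split the domain of each map into cubes of side $1/\lceil1/\rho\rceil$. On each cube, replace the map by its Taylor polynomial of degree less than $r$ at the centre, and reparametrize the cube as $[-1,1]^k$.

We obtain at most $C\rho^{-k}$ polynomial maps $\chi$, with nonconstant coefficients $O(\rho)$. The union of the sets $\chi([-1,1]^k)$ is within Hausdorff distance $C\rho^r=Ca^2$ of $\Sigma$. Thus $0\le P\circ\chi\le Cb$ on $[-1,1]^k$. As $P\circ\chi$ has bounded degree, the same holds on $[-2,2]^k$ with a larger $C$.

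Let $\delta=c\sqrt b\le1/4$. Define $W_b$ as the density of $\chi(t)+e$, where $\chi$ is uniform among these maps, $t$ is uniform in $[-2,2]^k$, and $e$ is uniform in $B(\delta)$. For $z=\chi(t)$, both points $z\pm e$ lie in $Z$. Since $P$ is nonnegative with bounded Hessian there,

$$P(z+e)\le2P(z)-P(z-e)+C\delta^2\le Cb.$$

This proves the claim about the support.

**Step 3: reduction to a volume bound.** Choose $\chi$ and $t_1\in[-1,1]^k$ with $|\chi(t_1)-z_1|\le Ca^2$. Let $\chi_F(t)$ be the orthogonal projection of $\chi(t)$ onto $F$. Let $H(t)\in\mathbb R^p$ represent $\chi(t)-\chi_F(t)$ in orthonormal coordinates, and put $q=Q\circ\chi_F$.

The polynomials $H$ and $q$ have bounded degrees and coefficients, with $|H(t_1)|\le Ca^2$ and $|q(t_1)|\ge cb$. For a small $c'$, set

$$\Omega=\{t\in[-2,2]^k:\ |H(t)|\le\delta/2,\ |q(t)|\ge c'b\}.$$

If $t\in\Omega$, then $\chi(t)+B(\delta)$ contains the ball of $F$ with centre $\chi_F(t)$ and radius $\delta/2$. By Remez, $|Q|\ge cb$ on half of that ball. Therefore

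$$\int_{F\cap\{|Q|\ge cb\}}W_b\ \ge\ c\,\rho^k\,\delta^{m-d}\,\mathrm{vol}(\Omega).\tag{3}$$

**Step 4: the volume of $\Omega$.** Note that $k=p+m-1\ge p$. Choose orthonormal coordinates in which $DH(t_1)v=(s_iv_i)_{i\le p}$, with $C\ge s_1\ge\dots\ge s_p\ge0$. Put $\tilde s_i=\max\{s_i,\sqrt\delta\}$ and $\gamma=\tilde s_p$. Define $\Phi:\mathbb R^k\to\mathbb R^k$ by $\Phi_i(v)=v_i$ for $i>p$ and

$$\Phi_i(v)=v_i+\frac{H_i(t_1+\gamma v)-H_i(t_1)-\gamma s_iv_i}{\gamma\tilde s_i}\qquad(i\le p).$$

This is the identity plus terms of degree $j\ge2$, with coefficients at most $C\gamma^{j-2}\le C$. By the inverse function theorem, $\Phi$ has an inverse on a ball $B(c)$. The inverse fixes $0$, has derivatives up to order $r$ bounded by $C$, and has Jacobian at least $1/2$.

Let $\mathcal R$ be the box defined by $|\xi_i|\le\rho\delta/(\gamma\tilde s_i)$ for $i\le p$ and $|\xi_i|\le\rho$ for $i>p$. It lies in $[-\rho,\rho]^k$, because $\gamma\tilde s_i\ge\delta$. For $\xi\in\mathcal R$, let $v=\Phi^{-1}(\xi)$ and $t=t_1+\gamma v$. Then $|v|\le C\rho$, the point $t$ stays in the parameter cube, and

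$$H_i(t)-H_i(t_1)=\gamma\tilde s_i\xi_i-\gamma(\tilde s_i-s_i)v_i.$$

The last term vanishes unless $s_i<\sqrt\delta$, in which case $\gamma=\tilde s_i=\sqrt\delta$. In all cases, $|H(t)|\le C\rho\delta+Ca^2\le\delta/2$.

As a function of $\xi$, the value $q(t)$ has bounded $\mathcal C^r$ norm. On $\mathcal R$ it is thus within $Ca^2$ of its Taylor polynomial of degree less than $r$ at $0$. By Remez, $|q(t)|\ge c'b$ on half of $\mathcal R$. Using $\tilde s_i\le C$ for $i<p$, we get

$$\mathrm{vol}(\Omega)\ge c\gamma^k\,\mathrm{vol}(\mathcal R)\ge c\rho^k\delta^p\gamma^{k-p-1}=c\rho^k\delta^p\gamma^{m-2}.$$

Finally, $cb^{1/4}\le\gamma\le C$ gives $\gamma^{m-2}\ge cb^\kappa$. Substituting in (3) completes the proof. □

We can now define $W_P$ when $P\ge a$ on $Z$.

- In relative mode, it is the average of the $W_b$ over the levels $b=2^ja\le2C_0$, $j\ge0$, for which $A$ is nonempty. We put $\kappa'=\kappa$.
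- In absolute mode, it is uniform on $Z$. We put $\kappa'=0$.

**Lemma 7.** *Assume (1), and let $P\in\mathcal K_0$ satisfy $P\ge a$ on $Z$. If $u(x_0)<0$ at some point of the cell, then $\mathcal B=\{z\in Z:|u-P|>12\theta w(P)\}$ satisfies*

$$\int_{\mathcal B}W_P\ \ge\ \frac{c\,\rho^{3d}a^{p+\kappa'}}{|\det\Gamma|\log(1/a)}.$$

*Proof.* Let $Y$ be the ball $x_0+B(\rho\varepsilon)$, written in cell coordinates. By (1) and (2), $Y\subset[-2,2]^d$. By Lipschitz continuity, $u\le a/2$ on $Y$.

Fix $z_0\in Y$, and let $F$ be the flat through $z_0$ parallel to $\Gamma^{-1}V$. In the $x$ coordinates, the enlarged cell has diameter at most $C\rho^2$. So, on $F\cap Z$, the function $u$ is within $Ca^2$ of its Taylor polynomial $u_F$ at $z_0$ of degree less than $r$. The polynomial $Q=P-u_F$ is bounded by $2C_0$ there, and $Q(z_0)\ge P(z_0)/2$.

In relative mode, apply Lemma 6 with the smallest level $b\ge P(z_0)$, so that $b\le2P(z_0)$. At the points of $F$ in the support of $W_b$ where $|Q|\ge cb$, we have $|u-P|\ge cb/2>12\theta P$, provided $\theta$ is small. In absolute mode, Remez gives $|u-P|\ge ca>12\theta a$ on half of the unit ball of $F$ around $z_0$. In both modes,

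$$\int_{F\cap\mathcal B}W_P\ge c\rho^{2d}a^{\kappa'}/\log(1/a).\tag{4}$$

It remains to measure this family of parallel flats. The set $x_0+B(\rho\varepsilon)+(V\cap B(\rho^2))$ has volume at least $ca^p\rho^{2d}$. In cell coordinates it lies in $[-3,3]^d$ and has volume at least $ca^p\rho^d/|\det\Gamma|$. Its fibres parallel to $\Gamma^{-1}V$ have bounded measure, so its projection onto $(\Gamma^{-1}V)^\perp$ obeys the same lower bound, up to a constant. This projection equals that of $Y$. Integrating (4) over it proves the lemma. □

We accordingly take $n=\lceil C\rho^{-3d}a^{-p-\kappa'}|\det\Gamma|\log^2T\rceil$. By Lemma 5, no point of $\mathcal B$ gives a MATCH. Hence, in each repetition, a cell containing a negative value of $u$ is accepted in line 10 with probability at most $T^{-C'}$.

### C.3 Refining the representation

Let $R=dr$. Fix $\varphi\in\mathcal C_c^\infty(-1,1)$ with integral $1$ and vanishing moments of orders $1,\dots,R-1$. Put $\phi=\varphi^{\otimes d}$ and

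$$U_t(x)=\int u(x-t\Gamma z)\,\phi(z)\,dz.$$

**Lemma 8.** *Let $k_0=\lceil C\log(1/a)\rceil$ with $C$ large. If line 13 is reached, one of the $k_0$ recorded points satisfies $|u-U_1|>\theta a$.*

*Proof.* In cell coordinates, the derivatives of $U_1$ of order $j$ are $O(\rho^j)$, since they can be moved onto $\phi$. Hence $U_1$ is within $Ca^2$, on $Z$, of a polynomial $P^*$ of degree less than $r$. Taking $C_0=2\|\phi\|_{L^1}+1$ ensures $P^*\in\mathcal K_0$.

Suppose that $|u-U_1|\le\theta a$ at all recorded points, and let $\mu=\theta a/(4C_0)$. Every member of $P^*+\mu(\mathcal K_0-P^*)\subset\mathcal K_0$ is then within $2\theta a$ of $u$ at these points. By Lemma 5, it survives every cut. Comparing volumes gives $\mu^{\dim\mathcal K_0}\le(1-1/e)^{k_0}$, which is false for our $k_0$. □

**Lemma 9** (Refinement). *Assume (1). Suppose we are given $k_0$ points of an enlarged cell, one of which satisfies $|u-U_1|>\theta a$. With $\lessapprox a^{-2}$ pulls one can find a compact set $S'$, with $S_*\subseteq S'\subseteq S$, such that every matrix with columns in $S'$ has absolute determinant at most $|\det\Gamma|/2$.*

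*Proof.* The function $2\varphi(2\cdot)-\varphi$ has vanishing moments of orders $0,\dots,R-1$. It is therefore the $R$-th derivative of a function in $\mathcal C_c^\infty(-1,1)$. Changing one factor of the tensor product at a time gives

$$2^d\phi(2\cdot)-\phi=\sum_{i=1}^d\partial_i^R\psi_i,\qquad\psi_i\in\mathcal C_c^\infty((-1,1)^d).$$

Take one of the given points $x$, a dyadic $t\in[a^2,1]$ and an index $i$. Put $\tilde u(z)=u(x+t\Gamma z)$, and let $J$ be the homogeneous term of degree $R$ in the Taylor expansion of $\tilde u*\psi_i$ at $0$. Its coefficients $(\tilde u*\partial^\beta\psi_i)(0)/\beta!$ are averages of the type considered in C.1.

Write $\|\cdot\|$ for the largest absolute coefficient. For all $O(\log^2(1/a))$ triples $(x,t,i)$, measure a homogeneous polynomial $\hat J$ with $\|\hat J-J\|\le\varepsilon$. This takes $\lessapprox a^{-2}$ pulls. With $\bar v=\Gamma^{-1}v\in[-1,1]^d$, define

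$$S'=\{v\in S:\ \|\partial_{\bar v}^r\hat J\|\le C_1\varepsilon\ \text{ for every measured }\hat J\}.$$

*The set $S'$ contains $S_*$.* The polynomial $\partial_{\bar v}^rJ$ is the Taylor term of degree $R-r$ of $\partial_{\bar v}^r(\tilde u*\psi_i)$. If $v\in V\cap B(\rho)$, then $|\partial_{\bar v}^r\tilde u|\le L_r\rho^r\le L_r\varepsilon$. If $|v|\le\varepsilon$, then $|\partial_{\bar v}\tilde u|\le L_1\varepsilon$ almost everywhere. In either case, moving the remaining derivatives onto $\psi_i$ gives $\|\partial_{\bar v}^rJ\|\le C\varepsilon$. So a large $C_1$ suffices.

*The determinant halves.* We have

$$U_{t/2}(x)-U_t(x)=\sum_i\partial_i^R(\tilde u*\psi_i)(0),\qquad|U_t(x)-u(x)|\le Ct.$$

Telescoping at the point where $|u-U_1|>\theta a$ shows that some $\hat J$ satisfies $\|\hat J\|\ge ca/\log(1/a)$.

Suppose that $v_1,\dots,v_d\in S'$ satisfy $|\det(\bar v_1,\dots,\bar v_d)|>1/2$. The change to the basis $(\bar v_j)$ is then bounded, with bounded inverse. In this basis every monomial of degree $dr$ has an exponent at least $r$. Its coefficient thus appears, multiplied by a positive integer, in some $\partial_{\bar v_j}^r\hat J$. Hence $\|\hat J\|\le C\varepsilon=Ca\rho$. This is a contradiction, because $\rho\log(1/a)$ is small. □

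### C.4 Proofs of Theorem 1 and Proposition 4

*Proof of Theorem 1.* Suppose that no estimate fails and no cell is wrongly accepted.

We claim that $g^*\in I$ throughout, and that the incumbent has value at least $\min I$. If an arm is returned, its value is at least $\lambda-4a\ge\lambda-|I|/4$. Otherwise $u\ge0$ on all patches, so $g^*\le\lambda+L_1\sqrt d\,a\le\lambda+|I|/4$. Both updates preserve the claim.

By Lemmas 8 and 9, each restart preserves (1) and halves $|\det\Gamma|$. By (2), there are $O(\log(1/a))$ restarts per patch. Between restarts, the number of cells is at most $C\rho^{-d}/|\det\Gamma|\le C\rho^{-2d}a^{-p}$, and each receives at most $k_0n$ tests. A phase therefore makes $\lessapprox a^{-p-\kappa'}$ tests.

By Lemma 5, their regret is $\lessapprox a^{-p-\kappa-1}$ if $m\le6$, and $\lessapprox a^{-p-2}$ if $m\ge7$. Both equal $a^{-D-1}$. Refinements cost $\lessapprox a^{-2}\le a^{-D-1}$, since $D\ge1$.

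There are $O(\log T)$ phases, all with $a\ge cT^{-1/(D+2)}$ and $\rho^{-1}\le CT^{1/r}$. The final incumbent costs at most $T\cdot T^{-1/(D+2)}$. These terms sum to the stated bound.

The counts above apply until the first failure, and they are polynomial in $T$. For large $C'$, a union bound makes the probability of any failure at most $C/T$. This adds a constant to the regret. □

*Proof of Proposition 4.* The absolute mode is valid for every $m\ge1$, and a phase in that mode uses $\lessapprox a^{-p-2}$ pulls. Running phases until the budget is exhausted, and returning the incumbent, proves the second claim.

If $V$ is known, use the relative mode and start from $S=S_*$. Each enlarged cell then projects onto a subset of $V^\perp$ of diameter at most $C\varepsilon$. So $u$ is within $C\varepsilon$ of some $P^\circ\in\mathcal K_0$ on $Z$. The argument of Lemma 8, with $P^\circ$ in place of $P^*$, shows that line 13 is never reached.

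In line 8, test $\dim\mathcal K_0$ points of $Z$ that maximize the absolute interpolation determinant of the space $\{Q/P:\deg Q<r\}$. If all match, Cramer's rule gives $|P^\circ-P|\le C\theta P\le P/2$ on $Z$, so $u>0$. A phase now costs $\lessapprox a^{-p-1}$. Stopping at $|I|\le T^{-1/(p+2)}$ proves the first claim. □

### C.5 Proofs of Theorems 2 and 3

Here $\nu$ is uniform on the centred ball of radius $\tau$, and constants depend only on $d$ and $\tau$.

**Lemma 10.** *For small $h>0$ there are a function $g_0$ with $\max_{\mathcal X}g_0=0$ and a random function $N$ with the following properties. The function $g_0$ and every realization of $g_0+N$ are mean rewards of instances with $|f|\le1/2$. Moreover, $\max_{\mathcal X}(g_0+N)\ge2c_1h$ and*

$$\mathbb E\,N(x)^2\le Ch^{p+2}\big(|g_0(x)|+h\big)^{\kappa}\qquad(x\in\mathcal X).\tag{5}$$

*Proof.* **A peak in $\mathbb R^p$.** For $|y|<2\tau$ we have $(\nu*\nu)(y)=\Psi(|y|)$, where

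$$\Psi(t)=c\int_{t/2}^\tau(\tau^2-s^2)^{(p-1)/2}\,ds.$$

The function $\Psi$ is smooth on $[0,2\tau)$ and $\Psi'(0)<0$.

Choose a smooth $\psi$, supported in the unit ball and orthogonal to all polynomials of degree at most $2d$, with $\int\psi(y)|y|\,dy<0$. This is possible because $|y|$ is not a polynomial. Put $f_1=h^{-p}\psi(\cdot/h)*\nu$, scaling $\psi$ so that $|f_1|\le1/4$ for all $h$. The function $G=f_1*\nu$ satisfies

$$G(0)\ge2c_1h,\qquad|G(y)|\le Ch\Big(1+\frac{|y|}h\Big)^{-2d}\ \text{ for }|y|\le\frac\tau2,\qquad\|G\|_{L^2}^2\le Ch^{p+2}.\tag{6}$$

The first bound follows from $G(0)=h\Psi'(0)\int\psi(y)|y|\,dy+O(h^2)$.

For the second, use $\int\psi=0$ and Lipschitz continuity when $|y|\le2h$. Otherwise use the vanishing moments and the bound $C|y|^{-2d}$ on the derivatives of order $2d+1$ of $\Psi(|y|)$.

The third follows from Plancherel's theorem and the classical estimate $|\hat\nu(\xi)|\le C|\xi|^{-(p+1)/2}$ for the ball. Indeed, $\int|\hat\psi(h\xi)|^2|\xi|^{-2p-2}d\xi=Ch^{p+2}$, and the vanishing moments make this integral finite.

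**The case $m\le2$.** Let $\pi$ be the projection onto the first $p$ coordinates, and let $V=\ker\pi$. Take $g_0=0$ and $N(x)=G(\pi x-y)$, with $y$ uniform in $[-1,1]^p$. This is the mean reward of $f_1(\pi x-y)$, and (6) gives the claims.

**The case $m\ge3$.** Let $\omega$ be the characteristic function of the uniform law on a centred ball of $\mathbb R^d$ of small radius $\beta$. It is radial, with strictly negative radial derivative for $0<|x|\le\sqrt d$. Put $\ell=\min\{1,\tau\}/6$ and

$$g_0(x)=-\tfrac1{32}\big(\omega(x)-\omega(\ell e_1)\big)^2.$$

Then $g_0=0$ on the sphere $|x|=\ell$, and $|g_0(x)|\ge c(|x|-\ell)^2$ on $\mathcal X$.

The function $g_0$ is the Fourier transform of a symmetric signed measure on $B(2\beta)$ of total variation at most $1/8$. For small $\beta$, the characteristic function of $\zeta$ is at least $1/2$ on that ball, whatever $V$ is. Dividing the measure by it gives a real function $f_0$, with $|f_0|\le1/4$, whose mean reward is $g_0$.

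Let $O$ be a uniformly random orthogonal matrix. Take $V=O\ker\pi$ and

$$N(x)=G(\pi O^\top x-\ell e_1).$$

Then $g_0+N$ is the mean reward of $f_0(x)+f_1(\pi O^\top x-\ell e_1)$. At $x=\ell Oe_1$ it equals $G(0)$.

To prove (5), let $t=|x|$. For $t>0$, the point $\pi O^\top x$ has density

$$c\,t^{-p}\big(1-|y|^2/t^2\big)^{(m-2)/2}\qquad(|y|\le t),$$

and $(m-2)/2=2\kappa$. There are three cases.

- If $t\ge2\ell$, this density is bounded, so $\mathbb EN(x)^2\le C\|G\|_{L^2}^2$.
- If $t\le\ell/2$, the argument of $G$ has norm in $[\ell/2,3\ell/2]$, so $|N(x)|\le Ch^{2d+1}$.
- Otherwise $|y-\ell e_1|\le\tau/2$ on the support, and the density is at most $C(|t-\ell|+|y-\ell e_1|)^{2\kappa}$. The decay in (6) gives $\mathbb EN(x)^2\le Ch^{p+2}(|t-\ell|+h)^{2\kappa}$.

In the first two cases $|g_0(x)|\ge c$. In the third, $(|t-\ell|+h)^2\le C(|g_0(x)|+h)$. This proves (5). □

**Reduction to binary rewards.** The distribution of $f(x+\zeta)$ could reveal more than its mean. To exclude this, partition $\mathbb R^d$ into cubes of side $1/j$, and replace $f$ by a $\{-1,1\}$-valued function $f_j$ with the same average on each cube.

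Since $\zeta$ has an integrable density, the mean rewards of $f_j$ converge pointwise to $g$. They are equi-Lipschitz, so the convergence is uniform on $\mathcal X$. For fixed $T$, the law of the interaction then converges in total variation to that of a bandit with $\pm1$ rewards of mean $g$. It suffices to prove both theorems for these bandits. Additional independent noise cannot help, since the learner could add it itself.

**Change of measure.** Let $\mathbb P_0$ and $\mathbb P_N$ be the laws of the interaction under $g_0$ and $g_0+N$. All means lie in $[-1/2,1/2]$, so the chain rule and (5) give

$$\mathbb E\,\mathrm{KL}(\mathbb P_0,\mathbb P_N)\le C\,\mathcal I,\qquad\mathcal I:=h^{p+2}\,\mathbb E_0\sum_{t=1}^T\big(|g_0(x_t)|+h\big)^\kappa.$$

If $\mathcal I\le c_2$ for a small constant $c_2$, Pinsker's inequality bounds the average total variation distance by $1/4$.

Under $\mathbb P_0$ the actions are independent of $N$. By (5) and Markov's inequality, the expected fraction of rounds with $N(x_t)>c_1h$ is at most $Ch^p\le1/4$. Under $\mathbb P_N$, averaged over $N$, it is then at most $1/2$. In every other round the gap is at least $c_1h$, because $g_0\le0$. We have shown:

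$(*)$ If $\mathcal I\le c_2$, then for some $N$ the expected number of rounds with gap at least $c_1h$ is at least $T/2$.

*Proof of Theorem 2.* Let $h=c_3T^{-1/(D+2)}$. If the regret under $g_0$ exceeds $hT$, we are done. Otherwise put $\bar\kappa=\min\{\kappa,1\}$. Since $|g_0|+h\le1$, Jensen's inequality gives

$$\mathcal I\le h^{p+2}\,T\,(2h)^{\bar\kappa}\le2c_3^{D+2}.$$

For small $c_3$, statement $(*)$ gives regret at least $c_1hT/2$. □

*Proof of Theorem 3.* Suppose that $D'<p+\kappa$. Increasing $D'$ if necessary, we may assume $D'\ge\kappa$. Let $h=c_3T^{-1/(p+\kappa+2)}$, so that $T^{o(1)}h^{-D'-2}=o(T)$. Under $g_0$, summing the hypothesis over dyadic gaps above $h$ gives

$$\mathcal I\le h^{p+2}\Big(T(2h)^\kappa+T^{o(1)}h^{\kappa-D'-2}\Big)=\big(2^\kappa+o(1)\big)c_3^{p+\kappa+2}.$$

For small $c_3$ and large $T$, statement $(*)$ gives an instance with at least $T/2$ expected rounds of gap at least $c_1h$. The hypothesis bounds this number by $o(T)$, a contradiction. □
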